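\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Likelihood inference with slowly learned nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{transient parameter, nonergodic model, parameter orthogonality, profile likelihood, proficiency testing}

\begin{abstract}
In a proficiency test a single item circulates among the laboratories, so the law of its true value is never learned. Yet inference on the laboratory biases behaves as if that law were known. We show that this is a general property of accumulating data, which needs no independence, normality or ergodicity. A finite sample inequality forces a nuisance parameter to reveal new information about itself over every range of sample sizes where it interferes with the parameter of interest. Hence, if the latter is estimable at its usual polynomial rate and the Fisher information on the nuisance parameter is $n^{o(1)}$, ignorance of the nuisance parameter costs nothing asymptotically, outside a set of sample sizes of logarithmic density zero. If the nuisance parameter cannot be learned at all, then under a standard tightness condition the likelihood factorizes uniformly along the whole sequence, at almost every parameter value. The nuisance parameter may then be estimated, integrated out or fixed at a wrong value. Examples show that the growth condition is sharp and that neither exceptional set can be removed. We apply the results to proficiency testing with non-normal errors.
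\end{abstract}

\maketitle

\section{Introduction}

Proficiency tests compare laboratories by having all of them measure the same item. For an item measured at several levels, \citet{Aoki} proposed the model
\begin{equation}\label{pt}
Y_{ijk}=\alpha_i+\beta_i x_j+e_{ijk},\qquad \alpha_1=0,\quad \beta_1=1,
\end{equation}
where $i$ is the laboratory, $j$ the level and $k$ the replica. The random true values $x_j$ are drawn only once. Those authors found that the normalized observed information has a random limit whose entries for the means of the $x_j$ vanish, and they built Wald tests from the remaining block. Their expansion holds within $O(n^{-1/2})$ of the true parameter, while the estimated means stay at a distance of order one from it. Moreover, a vanishing block does not by itself allow a parameter to be ignored (Section 5.3). This leads to a general question: when is a poorly determined nuisance parameter harmless, and why?

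In regular problems a nuisance parameter reduces efficiency unless it happens to be orthogonal to the parameter of interest, see \citet{CoxReid}. \citet{Crowder} called a parameter \emph{transient} when the information on it does not grow indefinitely, and studied consistent estimation of the other parameters. For Gaussian fields on a fixed domain, \citet[p.~175]{Stein} conjectured that the maximum likelihood estimator (MLE) of the learnable, or microergodic, parameters behaves as if the others were known. Extending \citet{Ying}, \citet{KS} proved this for the Mat\'ern model, using monotonicity in the range parameter. \citet{Li} obtained the corresponding factorization of the posterior. The preprint \citet{Infill} shows, for a class of Gaussian fields, that unlearnable parameters do not change the efficiency bound and may be held at wrong values. Similar facts are known for the intercept of an explosive GARCH model \citep{JR,FZ} and for the Ewens--Pitman partition \citep{KMK}. All these results concern particular families of likelihoods.

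Our first aim is a theorem that assumes no particular family. Write $\theta$ for the parameter of interest and $\lambda$ for the nuisance parameter. Let $D_n$ be the mean $L^1$ distance between the posterior laws of $\theta$ with $\lambda$ known and with $\lambda$ unknown, and let $J_n$ be the Fisher information on $\lambda$. Suppose, for instance, that the information on $\theta$ is $O(n)$ and that some estimator of $\theta$ has mean error $O(n^{-1/2})$. We prove that
\[
\sum_{n\le N:\ D_n>\epsilon}\frac1n\ \le\ C_\epsilon\log(2+J_N).
\]
Thus orthogonality is automatic, at almost all sample sizes, as soon as $J_n=n^{o(1)}$. This goes well beyond bounded information, and it can fail for $J_n\asymp n^\gamma$ with any $\gamma\in(0,1)$.

Our second aim is to pass from the posterior to the global maximum of the likelihood. Theorem \ref{main} shows that the likelihood splits, uniformly over the parameter space, into a function of $\theta$ times a function of $\lambda$. For transient parameters this gives the conclusion of Stein's conjecture at almost every $\theta$, in every model with tight local likelihood ratios, Gaussian or not. A continuity criterion covers prescribed values of $\theta$, such as null hypotheses.

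Several tools are borrowed. Lemma \ref{merge} is a close relative of the merging of opinions theorem of \citet{BD}. Counting bad scales against an entropy budget is a familiar device in fractal geometry, see \citet{HS}. Our treatment of likelihood ratios as tight random fields follows \citet{IH}.

Section 2 describes the model, and Section 3 contains the inequality and the factorization theorem. Estimators and tests are treated in Section 4. Section 5 shows that the results are sharp. In Section 6 we return to proficiency testing, and Section 7 discusses the scope of the results.

\section{The model}

The data available at stage $n$ generate a $\sigma$-field $\mathcal F_n$. We assume that $\mathcal F_1\subset\mathcal F_2\subset\cdots$, and denote by $\mathcal F$ the $\sigma$-field they generate. The parameters range over compact boxes $\Theta\subset\R^d$ and $\Lambda\subset\R^{d'}$ with nonempty interiors. The probability $P_{\theta,\lambda}$ is defined on $\mathcal F$. Its restriction to $\mathcal F_n$ has a density $f_n(\theta,\lambda)$ with respect to a $\sigma$-finite measure $\nu_n$, and $f_n$ is positive and continuously differentiable in $(\theta,\lambda)$. We call $\lambda$ \emph{transient} if, for each $\theta$, the measures $P_{\theta,\lambda}$, $\lambda\in\Lambda$, are mutually absolutely continuous on $\mathcal F$.

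Let $\pi$ be the uniform law on $\Lambda$, let $\|\cdot\|_1$ be the norm of $L^1(\pi)$, and let $|\cdot|$ be the maximum norm of a vector. Put
\[
\bar P_\theta=\int P_{\theta,\lambda}\,\pi(d\lambda),\qquad
\bar f_n(\theta)=\int f_n(\theta,\lambda)\,\pi(d\lambda),\qquad
L_n(\theta,\lambda)=\frac{f_n(\theta,\lambda)}{\bar f_n(\theta)}.
\]
The function $L_n(\theta)=L_n(\theta,\cdot)$ is the posterior density of $\lambda$ when $\theta$ is known. The Shannon information on $\lambda$ is
\[
K_n(\theta)=\bar E_\theta\int L_n(\theta)\log L_n(\theta)\,d\pi .
\]
It increases to a limit $K(\theta)\le\infty$, which is the same information computed on $\mathcal F$. Since $L_n(\theta,\lambda)$ is a $\bar P_\theta$-martingale, for $l\le n$ and $K_n(\theta)<\infty$ we have $K_n(\theta)-K_l(\theta)=\bar E_\theta\int L_n\log(L_n/L_l)\,d\pi$. The inequalities of Pinsker and Jensen give
\begin{equation}\label{pinsker}
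\bar E_\theta\|L_n(\theta)-L_l(\theta)\|_1\le\sqrt{2\{K_n(\theta)-K_l(\theta)\}}.
\end{equation}

Let $\Pb$ be the joint law of a uniformly distributed parameter and of data generated from it. Its expectation is $\E$, and the random value of $\theta$ is $\vartheta$. Put $\bar K_n=\E K_n(\vartheta)$ and $J_n=\E|\nabla_\lambda\log f_n|^2$. With $\Pi_n$ the posterior law of $\vartheta$, define
\[
\Delta_n=\int\Big\|L_n(t)-\int L_n(t')\,\Pi_n(dt')\Big\|_1\Pi_n(dt),\qquad D_n=\E\Delta_n .
\]
Thus $\Delta_n$ is the $L^1$ distance between the joint posterior and the product of its marginals. By symmetry, $D_n$ is the quantity described in the Introduction. In any decision problem about $\theta$ with loss in $[0,1]$, revealing $\lambda$ lowers the Bayes risk by at most $D_n/2$. The triangle inequality shows that, for any density $M$ on $\Lambda$, possibly depending on the data,
\begin{equation}\label{tri}
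\Delta_n\le2\int\|L_n(t)-M\|_1\,\Pi_n(dt).
\end{equation}

\subsection{Local likelihood ratios}

Fix $(\theta,\lambda)$ with $\theta$ interior, and invertible matrices $\varphi_n\to0$. Let either $\psi_n=I$ for all $n$, or $\lambda$ be interior and $\psi_n\to0$ be invertible. These matrices may depend measurably on $(\theta,\lambda)$. For $v=(h,u)$ such that the parameter below lies in $\Theta\times\Lambda$, put
\[
Z_n(v)=Z_n(h,u)=\frac{f_n(\theta+\varphi_nh,\lambda+\psi_nu)}{f_n(\theta,\lambda)}.
\]
We call the model \emph{tight} at $(\theta,\lambda)$ if, under $P_{\theta,\lambda}$:
\begin{itemize}
\item[(T1)] for each $R$, the restrictions of $Z_n$ to $\{|v|\le R\}$, for large $n$, are tight as random continuous functions;
\item[(T2)] $\sup_{|v|>R}Z_n(v)+\int_{|v|>R}Z_n(v)\,dv\to0$ in probability, as $n\to\infty$ and then $R\to\infty$.
\end{itemize}
These conditions say nothing about orthogonality. They follow from upper bounds alone.

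\begin{lemma}\label{crit}
Let $\Phi_n=\operatorname{diag}(\varphi_n,\psi_n)$ be diagonal, and write $\eta=(\theta,\lambda)+\Phi_nv$. The model is tight at $(\theta,\lambda)$ if the following hold, with constants free of $n$ and $v$.
\begin{itemize}
\item[(i)] $E_\eta|\Phi_n\nabla\log f_n(\eta)|^q\le C(1+|v|)^a$ for some $q>d+d'$ and $a\ge0$.
\item[(ii)] For each $\epsilon>0$ there are events $G_n\in\mathcal F_n$ with $\liminf P_{\theta,\lambda}(G_n)\ge1-\epsilon$ and $P_\eta(G_n)\le C_{\epsilon,s}(1+|v|)^{-s}$ for every $s>0$.
\end{itemize}
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

When $\psi_n=I$, condition (ii) only asks for tests that separate values of $\theta$. In Gaussian models the score is a polynomial of degree at most two in normal variables, so (i) is just a bound on the Fisher information.

A sequence of local likelihood ratios is \emph{locally asymptotically mixed normal} (LAMN) if its logarithm at each fixed $v$ equals
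\[
v^TU_n-\tfrac12v^TW_nv+o_P(1),\qquad (U_n,W_n)\Rightarrow(W^{1/2}z,W),
\]
where the $W_n$ are symmetric, $W$ is almost surely positive definite, and $z$ is standard normal and independent of $W$. See \citet{Sweeting} and \citet{Jeg}. We use this notion both for the full ratios $Z_n(h,u)$ and for the ratios $Z_n(h,0)$ of the model with $\lambda$ known.

\section{Asymptotic Theory}

We first relate the two measures of information on $\lambda$. The following bound is of the type found by \citet{Efr}.

\begin{lemma}\label{entropy}
With constants depending only on $\Lambda$,
\[
K_n(\theta)\le d'\log\Big(C+C\int E_{\theta,\lambda}|\nabla_\lambda\log f_n|\,\pi(d\lambda)\Big),\qquad
\bar K_n\le C+\frac{d'}2\log(1+J_n).
\]
\end{lemma}
\begin{proof}
Let $L$ be a continuously differentiable density with respect to $\pi$. Jensen's inequality and the Sobolev embedding of $W^{1,1}(\Lambda)$ in $L^{d'/(d'-1)}(\Lambda)$, read as $L^\infty$ if $d'=1$, give
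\[
\int L\log L\,d\pi\le d'\log\|L\|_{d'/(d'-1)}\le d'\log\Big(C+C\int|\nabla L|\,d\pi\Big).
\]
Take $L=L_n(\theta)$ and note that $\bar E_\theta|\nabla_\lambda L_n(\theta,\lambda)|=E_{\theta,\lambda}|\nabla_\lambda\log f_n|$. Both bounds follow by Jensen's inequality.
\end{proof}

For each coordinate of $\theta$, define the mean absolute score and the smallest mean error,
\[
s_{n,i}=\E\Big|\frac{\partial\log f_n}{\partial\theta_i}\Big|,\qquad
r_{n,i}=\E|T_{n,i}-\vartheta_i|,
\]
where $T_{n,i}$ is the posterior median of $\vartheta_i$. The next theorem compares two stages $l\le n$. If little is learned about $\lambda$ between them, its posterior given $\theta$ is essentially determined at stage $l$. That posterior is insensitive to small changes in $\theta$, and by stage $n$ only small changes remain in doubt.

\begin{theorem}\label{ineq}
If $l\le n$ and $\bar K_n<\infty$, then
\[
D_n\le\sqrt{8(\bar K_n-\bar K_l)}+\sum_{i=1}^d\sqrt{32\,s_{l,i}\,r_{n,i}}.
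\]
\end{theorem}
\begin{proof}
Cut $\Theta$ into boxes by a grid with mesh $\delta_i$ in direction $i$. If the grid is shifted uniformly at random, it separates two given points $t,t'$ with probability at most $\sum_i|t_i-t_i'|/\delta_i$. We can therefore fix a shift for which all cells have positive volume and
\begin{equation}\label{cell}
\Pb\{Q(T_n)\ne Q(\vartheta)\}\le\sum_i r_{n,i}/\delta_i ,
\end{equation}
where $Q(t)$ is the cell containing $t$.

Let $f_l(Q,\lambda)$ and $\bar f_l(Q)$ be the averages of $f_l(\cdot,\lambda)$ and $\bar f_l$ over a cell $Q$. Then $M_Q=f_l(Q,\cdot)/\bar f_l(Q)$ is an $\mathcal F_l$-measurable density on $\Lambda$. For $t\in Q$,
\begin{align*}
\bar f_l(t)\,\|L_l(t)-M_Q\|_1
&\le\|f_l(t,\cdot)-f_l(Q,\cdot)\|_1+|\bar f_l(t)-\bar f_l(Q)|\\
&\le2\,\|f_l(t,\cdot)-f_l(Q,\cdot)\|_1 .
\end{align*}
On an interval of length at most $\delta$, a function $g$ with average $\bar g$ satisfies $\int|g-\bar g|\le(\delta/2)\int|g'|$. Averaging one coordinate at a time gives
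\[
\int_Q|f_l(t,\lambda)-f_l(Q,\lambda)|\,dt\le\sum_i\frac{\delta_i}2\int_Q\Big|\frac{\partial f_l}{\partial\theta_i}(t,\lambda)\Big|\,dt.
\]
Integrate with respect to $\pi$ and $\nu_l$, add over the cells and divide by the volume of $\Theta$. This yields
\begin{equation}\label{poin}
\E\|L_l(\vartheta)-M_{Q(\vartheta)}\|_1\le\sum_i\delta_is_{l,i}.
\end{equation}

Now apply (\ref{tri}) to the $\mathcal F_n$-measurable density $M_{Q(T_n)}$. Two densities are at distance at most $2$, so (\ref{pinsker}), (\ref{poin}) and (\ref{cell}) give
\[
\frac{D_n}2\le\E\|L_n(\vartheta)-M_{Q(T_n)}\|_1
\le\sqrt{2(\bar K_n-\bar K_l)}+\sum_i\Big(\delta_is_{l,i}+\frac{2r_{n,i}}{\delta_i}\Big).
\]
It remains to take the infimum over the $\delta_i$.
\end{proof}

We say that $\theta$ has \emph{polynomial rates} if there are $\gamma_i>0$ with
\begin{equation}\label{rates}
s_{n,i}\le Cn^{\gamma_i},\qquad r_{n,i}\le Cn^{-\gamma_i},\qquad i=1,\dots,d.
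\end{equation}
The usual case is $\gamma_i=1/2$. The second bound may be checked with any estimator, efficient or not. A set $S$ of integers has \emph{logarithmic density one} if $\sum_{n\le N,\,n\notin S}1/n=o(\log N)$.

\begin{corollary}\label{count}
Under (\ref{rates}) there is a constant $C'$ such that, for all $N$ and $0<\epsilon<1$,
\begin{equation}\label{budget}
\sum_{n\le N:\ D_n>\epsilon}\frac1n\le C'\,\frac{\log(2/\epsilon)}{\epsilon^2}\,(1+\bar K_N).
\end{equation}
If moreover $\log(1+J_n)=o(\log n)$, then $D_n\to0$ along a set of logarithmic density one.
\end{corollary}
\begin{proof}
We may assume that $\bar K_N<\infty$. Let $B\ge2$ be an integer and $l=\lceil n/B\rceil$, so that $l/n\le2/B$ for $n\ge B$. By (\ref{rates}) we can choose $B$, with $\log B=O(\log(2/\epsilon))$, so that the last term in Theorem \ref{ineq} is at most $\epsilon/2$ for all $n\ge B$. For such $n$, the inequality $D_n>\epsilon$ forces
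\[
\bar K_n-\bar K_{\lceil n/B\rceil}>\epsilon^2/32.
\]
The increment $\bar K_j-\bar K_{j-1}$ enters this difference only if $j\le n\le B(j-1)$, and the sum of $1/n$ over that range is at most $\log B$. Hence the left side of (\ref{budget}) is at most $1+\log B+32\epsilon^{-2}\bar K_N\log B$.

Under the additional hypothesis, Lemma \ref{entropy} gives $\bar K_N=o(\log N)$. Letting $\epsilon$ decrease slowly enough produces the required set.
\end{proof}

For transient parameters no rates are needed, and there are no exceptional sample sizes.

\begin{lemma}\label{merge}
Suppose that $\lambda$ is transient and that $\theta$ has a consistent estimator. Then for Lebesgue almost every $\theta$ and every $\lambda$, $\Delta_n\to0$ almost surely under $P_{\theta,\lambda}$.
\end{lemma}
\begin{proof}
Since $P_{\theta,\lambda}\ll\bar P_\theta$, the martingale $L_n(\theta,\lambda)$ converges $\bar P_\theta$-almost surely to a limit of mean one. By the theorems of Fubini, Fatou and Scheff\'e, $L_n(\vartheta)$ converges in $L^1(\pi)$, $\Pb$-almost surely, to a random density $L$. Consistency makes $\vartheta$, and hence $L$, measurable with respect to $\mathcal F$ up to null sets. As $L^1(\pi)$ is separable, there are $\mathcal F_l$-measurable densities $M_l$ with $\E\|L-M_l\|_1\to0$.

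If uniformly bounded variables $X_n$ converge almost surely to $X$, then $\E[X_n\mid\mathcal F_n]\to\E[X\mid\mathcal F]$ almost surely \citep[Theorem 2]{BD}. Therefore (\ref{tri}) gives
\[
\limsup_n\Delta_n\le2\lim_n\E\big[\|L_n(\vartheta)-M_l\|_1\,\big|\,\mathcal F_n\big]=2\|L-M_l\|_1 .
\]
Letting $l\to\infty$ shows that $\Pb(\Delta_n\to0)=1$. This event thus has $\bar P_\theta$-probability one for almost every $\theta$, and $P_{\theta,\lambda}\ll\bar P_\theta$ for every $\lambda$.
\end{proof}

We now turn from the posterior to the likelihood. We say that the likelihood \emph{factorizes} at $(\theta,\lambda)$ if
\begin{equation}\label{F}
\sup_{h,u}\big|Z_n(h,u)-Z_n(h,0)\,Z_n(0,u)\big|\to0\quad\text{in $P_{\theta,\lambda}$-probability}.
\end{equation}
The supremum extends over the whole parameter space.

\begin{lemma}\label{upgrade}
Let the model be tight at $(\theta,\lambda)$. If $\Delta_n\to0$ in $P_{\theta,\lambda}$-probability along a subsequence, then (\ref{F}) holds along that subsequence.
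\end{lemma}
\begin{proof}
The posterior density of $(h,u)$ is $g=Z_n/\int Z_n$. If $g^*$ is the product of its two marginals, then $\int|g\otimes g-g^*\otimes g^*|\le2\Delta_n$. The function $g^*(h,u)g^*(h',u')$ is unchanged when $u$ and $u'$ are exchanged. Hence
\[
\int\big|Z_n(h,u)Z_n(h',u')-Z_n(h,u')Z_n(h',u)\big|\,dh\,du\,dh'\,du'\le4\Delta_n\Big(\int Z_n\Big)^2,
\]
and the right side tends to zero in probability by (T1) and (T2).

On each bounded box the integrand is tight as a continuous function. Each of its limit laws is carried by nonnegative continuous functions with integral zero. So it tends to zero uniformly on bounded boxes, in probability. Taking $(h',u')=(0,0)$, where $Z_n=1$, proves (\ref{F}) on $\{|v|\le R\}$. For $|v|>R$, both terms in (\ref{F}) are at most $\sup Z_n\cdot\sup_{|v|>R}Z_n$, which is negligible by (T1) and (T2).
\end{proof}

\begin{theorem}\label{main}\leavevmode
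\begin{itemize}
\item[(a)] Suppose that $\lambda$ is transient and that $\theta$ has a consistent estimator. There is a Lebesgue null set $\Theta_0$ such that the likelihood factorizes at every point $(\theta,\lambda)$ with $\theta\notin\Theta_0$ at which the model is tight.
\item[(b)] Suppose that $\lambda$ is transient, that the model is tight at $(\theta,\lambda)$ with $\psi_n=I$, and that $K$ is finite and continuous at $\theta$. Then the likelihood factorizes at $(\theta,\lambda)$.
\item[(c)] Suppose that (\ref{rates}) holds, that $\log(1+J_n)=o(\log n)$, and that the model is tight at almost every point. Then (\ref{F}) holds in $\Pb$-probability along a set of logarithmic density one. If in addition the full ratios are LAMN at almost every point, then the likelihood factorizes at almost every point, along the whole sequence.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas \ref{merge} and \ref{upgrade}.

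For (b) it suffices to show that $\Delta_n\to0$ in probability. We may work under $\bar P_\theta$, which is equivalent to $P_{\theta,\lambda}$. Put $t_h=\theta+\varphi_nh$ and
\[
\bar Z_n(h)=\frac{\bar f_n(t_h)}{\bar f_n(\theta)}=\frac{\int Z_n(h,u)\,du}{\int Z_n(0,u)\,du}.
\]
The posterior density of $h$ is proportional to $\bar Z_n$. By (\ref{tri}) with $M=L_l(\theta)$,
\begin{align*}
\frac{\Delta_n}2\le{}&2\,\Pi_n(|h|>R)+\sup_{|h|\le R}\|L_l(t_h)-L_l(\theta)\|_1\\
&+\Big(\int\bar Z_n\Big)^{-1}\int_{|h|\le R}\bar Z_n(h)\,\|L_n(t_h)-L_l(t_h)\|_1\,dh .
\end{align*}
Since $Z_n(0)=1$, condition (T1) keeps $\int Z_n$ and $\int\bar Z_n$ away from zero in probability. By (T2), the first term is then small for large $R$. For fixed $l$ and $R$, the second tends to zero by continuity of $f_l$. By a change of measure and (\ref{pinsker}), for large $n$ the last integral has expectation
\[
\int_{|h|\le R}\bar E_{t_h}\|L_n(t_h)-L_l(t_h)\|_1\,dh\le\int_{|h|\le R}\sqrt{2\{K(t_h)-K_l(t_h)\}}\,dh .
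\]
The function $K_l=\iint\bar f_l\,(L_l\log L_l-L_l+1)\,d\pi\,d\nu_l$ is lower semicontinuous, by Fatou's lemma. The upper limit of the last bound is therefore at most $(2R)^d\sqrt{2\{K(\theta)-K_l(\theta)\}}$. Let $l\to\infty$ and then $R\to\infty$.

For (c), take the set given by Corollary \ref{count}. Every infinite subset of it contains a subsequence with $\sum D_n<\infty$. Along that subsequence $\Delta_n\to0$ almost surely, for almost every $(\theta,\lambda)$, and Lemma \ref{upgrade} applies. This proves the first assertion.

Under LAMN, let $W_n^{12}$ and $W^{12}$ be the off-diagonal blocks of $W_n$ and $W$. For fixed $h$ and $u$,
\[
\log Z_n(h,u)-\log Z_n(h,0)-\log Z_n(0,u)=-h^TW_n^{12}u+o_P(1),
\]
and the three logarithms are bounded in probability. At almost every point (\ref{F}) holds along a subsequence, so $W^{12}=0$ almost surely. Then $W_n^{12}\to0$ in probability along the whole sequence. This gives (\ref{F}) for each fixed $(h,u)$, and tightness makes it uniform.
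\end{proof}

The function $K$ is lower semicontinuous. When it is finite, its points of continuity form a dense $G_\delta$ set. Thus, in a tight model with $\psi_n=I$, the exceptional values of $\theta$ in (a) form a set of first category as well as of measure zero.

\section{Equivalence with the case of a known nuisance parameter}

In this section we suppose that the model is tight and that the likelihood factorizes at $(\theta,\lambda)$. Let $F_n(t)$ be the profile likelihood $\max_{\lambda'}f_n(t,\lambda')$. If $\lambda$ is transient and $\psi_n=I$, then $F_n(t)$ may instead be the integrated likelihood $\bar f_n(t)$, or $f_n(t,\lambda')$ for any fixed $\lambda'\in\Lambda$. Let $\hat\theta_n$ maximize $F_n$ over $\Theta$.

\begin{theorem}\label{mle}
Under $P_{\theta,\lambda}$,
\begin{equation}\label{rel}
\sup_{t\in\Theta}\left|\frac{F_n(t)}{\max F_n}-\frac{f_n(t,\lambda)}{\max f_n(\cdot,\lambda)}\right|\to0\quad\text{in probability}.
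\end{equation}
If the ratios $Z_n(h,0)$ are LAMN, then
\[
\varphi_n^{-1}(\hat\theta_n-\theta)=W_n^{-1}U_n+o_P(1)\Rightarrow W^{-1/2}z,
\]
and the MLE with $\lambda$ known has the same expansion.
\end{theorem}
\begin{proof}
According to the choice of $F_n$, let $c_n$ be the maximum of $Z_n(0,\cdot)$, its average, or $Z_n(0,\lambda'-\lambda)$. In each case $1/c_n=O_P(1)$. Indeed, the first is at least $1$, the second is controlled by (T1), and the third converges to $dP_{\theta,\lambda'}/dP_{\theta,\lambda}>0$. By (\ref{F}),
\begin{equation}\label{unif}
\sup_h\left|\frac{F_n(\theta+\varphi_nh)}{c_nf_n(\theta,\lambda)}-Z_n(h,0)\right|=o_P(1).
\end{equation}
As $\max_hZ_n(h,0)\ge1$, this proves (\ref{rel}).

Under LAMN, put $\Gamma_n(h)=\exp(h^TU_n-\frac12h^TW_nh)$. Then $Z_n(h,0)-\Gamma_n(h)=o_P(1)$ for each $h$. Both fields are tight on bounded sets and uniformly small far from the origin, so the convergence is uniform. Hence (\ref{unif}) also holds with $\Gamma_n$ in place of $Z_n(\cdot,0)$. With $h_n^*=W_n^{-1}U_n$,
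\begin{equation}\label{gauss}
\Gamma_n(h)=\Gamma_n(h_n^*)\exp\{-\tfrac12(h-h_n^*)^TW_n(h-h_n^*)\}.
\end{equation}
With probability tending to one, $W_n$ is positive definite and $\Gamma_n(h_n^*)\ge1$, and also $W_n^{-1}=O_P(1)$. Any maximizer of a function within $o_P(1)$ of $\Gamma_n$ is therefore $h_n^*+o_P(1)$.
\end{proof}

Statement (\ref{rel}) does not require the likelihood to be approximately quadratic. When it is, the usual tests follow.

\begin{corollary}\label{tests}
Let the ratios $Z_n(h,0)$ be LAMN, and let $H\theta=c$, where $H$ is an $r\times d$ matrix of rank $r$. Let $\hat I_n$ be symmetric with $\varphi_n^T\hat I_n\varphi_n-W_n=o_P(1)$. Then the statistics
\[
2\log\frac{\max_tF_n(t)}{\max_{Ht=c}F_n(t)}\qquad\text{and}\qquad
(H\hat\theta_n-c)^T\big(H\hat I_n^{-1}H^T\big)^{-1}(H\hat\theta_n-c)
\]
differ by $o_P(1)$ and converge in law to $\chi^2_r$.
\end{corollary}
\begin{proof}
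With probability tending to one, the Wald statistic equals $\min_{Ht=c}(t-\hat\theta_n)^T\hat I_n(t-\hat\theta_n)$, the minimum being over $t\in\R^d$. By (\ref{unif}) and (\ref{gauss}), both statistics are $\min_{h\in V_n}(h-h_n^*)^TW_n(h-h_n^*)+o_P(1)$, where $V_n=\ker(H\varphi_n)$. Every subsequence has a further one along which $V_n$ converges to a subspace $V$ of codimension $r$. Along it, the limit is the squared Euclidean distance from $z$ to $W^{1/2}V$. Given $W$, this has the $\chi^2_r$ law.
\end{proof}

\section{Examples}

\subsection{The growth of the information}

Let $Y_i\sim N(\theta+\lambda c_i,1)$ be independent, with known constants $c_i$. One may think of an instrument with a warm-up effect of unknown size. Here $J_n=\sum_{i\le n}c_i^2$, and the squared correlation of the two scores is
\[
\rho_n^2=\Big(\sum_{i\le n}c_i\Big)^2\Big/(nJ_n).
\]
Suppose that $J_n\to\infty$ and $\limsup\rho_n^2<1$. The least squares estimator of $\theta$ has variance $1/\{n(1-\rho_n^2)\}$, so (\ref{rates}) holds with exponent $1/2$. The posterior is a normal law with correlation $-\rho_n$, subject to an asymptotically negligible truncation. Hence $D_n\to0$ along a subsequence if and only if $\rho_n\to0$ along it.

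First take $c_i=i^{(\gamma-1)/2}$ with $0<\gamma<1$. Then $J_n\sim n^\gamma/\gamma$ and $\rho_n^2\to4\gamma/(1+\gamma)^2\in(0,1)$. So the condition $\log(1+J_n)=o(\log n)$ cannot be relaxed to allow any positive power of $n$.

Next take $N_0=0$, $N_j/N_{j-1}\to\infty$, and $c_i=2^j/\sqrt{N_j}$ for $N_{j-1}<i\le N_j$. If the $N_j$ are sparse enough, $J_n$ tends to infinity as slowly as we please. For $N_{j-1}<n\le N_j$, the last two blocks contribute at most $5\cdot4^{j-1}$ to $J_n$. The earlier blocks contribute $(1+o(1))4^{j-1}/3$ to $J_n$ and $o(2^j\sqrt n)$ to $\sum c_i$. The Cauchy--Schwarz inequality gives $\limsup\rho_n^2\le15/16$. On the other hand,
\[
\rho_n^2\to\frac{3\tau}{1+3\tau}\qquad\text{when } n/N_j\to\tau\in[1/2,1].
\]
Thus exceptional sample sizes can occur as soon as the information is unbounded. For small $\epsilon$ the left side of (\ref{budget}) at $N=N_j$ is at least of order $j$, while $\bar K_{N_j}=O(j)$. So the linear dependence on $\bar K_N$ is also sharp.

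\subsection{An exceptional parameter value}

Let $\Theta=\Lambda=[-1,1]$ and $b(t)=t/(1+t^2)$. At stage $n$ we have independent observations
\[
X_i\sim N(\theta,1),\quad i\le4^n,\qquad Y_j\sim N(\lambda\,b(2^j\theta),1),\quad j\le n.
\]
The sum $\sum_jb(2^j\theta)^2$ is bounded uniformly in $\theta$, so $\lambda$ is transient and has bounded Fisher information. Lemma \ref{crit} applies with $\varphi_n=2^{-n}$ and $\psi_n=1$, because $|b'|\le1$ and the sample mean provides the tests.

At $(\theta,\lambda)=(0,0)$, with $\xi=2^n\bar X$,
\[
\log Z_n(h,u)=h\xi-\frac{h^2}2+u\sum_{i=0}^{n-1}b(2^{-i}h)Y_{n-i}-\frac{u^2}2\sum_{i=0}^{n-1}b(2^{-i}h)^2 .
\]
Take $h=\xi$, which is admissible with probability tending to one. The last sum is then some $B\ge b(\xi)^2$, and the preceding sum is $\sqrt B\,\zeta$, with $\zeta$ standard normal and independent of $\xi$. Maximizing over $u$ shows that the likelihood ratio statistic for $\theta=0$ is at least
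\[
\xi^2+\min\{\zeta^2,b(\xi)^2\}.
\]
It does not converge to $\chi_1^2$, although the ratios $Z_n(h,0)$ are LAMN. The null set in Theorem \ref{main}(a) therefore cannot be removed, even for Gaussian models with analytic likelihoods.

\subsection{Data that do not accumulate}

Suppose that at stage $n$ we see only one variable, with law $N(\sqrt n\,\theta+\lambda,1)$. The information on $\lambda$ is $1$, and the bounds of Lemma \ref{crit} hold. The information matrix divided by $n$ tends to $\operatorname{diag}(1,0)$, so its nuisance entries vanish as in model (\ref{pt}). Nevertheless
\[
Z_n(h,u)=Z_n(h,0)\,Z_n(0,u)\,e^{-hu}
\]
at every parameter value. The assumption that the $\mathcal F_n$ increase is thus essential.

\section{Application}

Consider model (\ref{pt}) with $p$ laboratories and $m\ge2$ levels, and let $\theta=(\alpha_i,\beta_i)_{i=2}^p$. Laboratory $i$ makes $n_i\ge1$ replicas at each level, where $n_i$ is nondecreasing in $n$ and $n_i/n\to w_i>0$.

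The errors are independent of each other and of $x=(x_1,\dots,x_m)$. The error $e_{ijk}$ has mean zero and a known, positive, continuously differentiable density $q_{ij}$, with $q_{ij}$ and $q_{ij}'$ bounded. With $\ell_{ij}=-q_{ij}'/q_{ij}$, both $e_{ijk}$ and $\ell_{ij}(e_{ijk})$ have moments of all orders. This includes the sum of a normal component and a rectangular or triangular type B component.

The vector $x$ has a positive continuous density $g_\lambda$, continuously differentiable in $\lambda$, with
\[
g_\lambda(x)\le Ce^{-|x|/C},\qquad|\nabla_\lambda\log g_\lambda(x)|\le C(1+|x|)^C .
\]
For example, $x$ may be normal with unknown means, variances and correlations between levels. In general the likelihood has no closed form.

Put $\omega_{ij}=w_i\,E\,\ell_{ij}(e_{ij1})^2$. For $h=(a_i,b_i)_{i=2}^p$ and $a_1=b_1=0$, define a symmetric matrix $W$ by
\begin{equation}\label{W}
h^TWh=\sum_{j=1}^m\min_{y_j\in\R}\sum_{i=1}^p\omega_{ij}(a_i+b_ix_j+\beta_iy_j)^2 .
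\end{equation}
Let $\hat W_n$ be obtained by substituting $\bar Y_{1j}$ for $x_j$ and $\hat\beta_i$ for $\beta_i$.

\begin{theorem}\label{app}
Let $F_n$ be any of the three likelihoods of Section 4. For every interior $\theta$ and every $\lambda$, we have $\sqrt n(\hat\theta_n-\theta)\Rightarrow W^{-1/2}z$, and Corollary \ref{tests} holds with $\hat I_n=n\hat W_n$.
\end{theorem}
\begin{proof}
Almost surely $x_j=\lim\bar Y_{1j}$, and on $\mathcal F$ we have $dP_{\theta,\lambda'}/dP_{\theta,\lambda}=g_{\lambda'}(x)/g_\lambda(x)$. So $\lambda$ is transient, and $K(\theta)$ is the mutual information between $\lambda$ and $x$, which does not depend on $\theta$. Appendix B verifies the bounds of Lemma \ref{crit}, with $\varphi_n=n^{-1/2}I$ and $\psi_n=I$, and shows that $Z_n(h,0)$ is LAMN with $W_n=W$. By Lemma \ref{entropy}, $K$ is finite. Apply Theorem \ref{main}(b) and Theorem \ref{mle}. Finally, $\hat W_n\to W$ in probability by continuity.
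\end{proof}

In particular, the tests of $\alpha_i=0$, $\beta_i=1$ have the limit $\chi^2_2$ for one laboratory and $\chi^2_{2(p-1)}$ for all of them together. These hypotheses are Lebesgue null sets, which is why part (b) of Theorem \ref{main} is needed. For normal errors $\omega_{ij}=w_i/\sigma^2_{ij}$, and (\ref{W}) is the matrix of \citet{Aoki} with the proportions $w_i$ made explicit.

\section{Discussion}

The results distinguish three situations. A nuisance parameter that cannot be learned is harmless at all large sample sizes, for almost every value of the parameter of interest. One whose information grows more slowly than every power of $n$ is harmless at almost all sample sizes, provided it does not spoil the rate of estimation. One whose information grows like a power of $n$, however small, may cause a permanent loss.

The explanation is that slowly growing information was mostly collected long ago, while most of the information on $\theta$ is recent. This does not depend on the form of the likelihood, or on whether the limiting information is random. In fact the proofs of Theorem \ref{ineq} and Lemma \ref{merge} use neither the dimension of $\Lambda$ nor smoothness in $\lambda$. They apply to any prior on a standard Borel space of nuisance parameters, provided the likelihood is jointly measurable.

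There are limits to what has been proved. The statements on maximum likelihood assume compact parameter sets and tightness, and the limit law with $\lambda$ known must still be found in each model. Fixing $\lambda$ at a wrong value has been justified only in the transient case. Even there the approximation can be poor in samples of realistic size, as the simulations of \citet{KS} show, and estimating $\lambda$ remains the safer practice.

\section*{Appendix A. Proof of Lemma \ref{crit}}

The domain of $Z_n$ is a box whose sides are at least some $c>0$, for all $n$. Divide it into boxes $Q$ with sides between $c$ and $2c$. Fix $r$ with $d+d'<r<q$, and put $S(v)=\nabla_v\log Z_n(v)$ and $\kappa=1-(d+d')/r$. Morrey's inequality for the function $Z_n^{1/r}$ gives
\[
\|Z_n^{1/r}\|_{C^{0,\kappa}(Q)}^r\le C\int_QZ_n(v)\,(1+|S(v)|^r)\,dv,
\]
with the same constant for all $Q$ and $n$. For $G\in\mathcal F_n$, a change of measure, H\"older's inequality and (i) give
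\[
E_{\theta,\lambda}\big[1_GZ_n(v)(1+|S(v)|^r)\big]=E_\eta\big[1_G(1+|S(v)|^r)\big]\le C(1+|v|)^aP_\eta(G)^{1-r/q}.
\]
Taking for $G$ the whole sample space bounds the H\"older norms in probability on bounded sets. This proves (T1), by the Arzel\`a--Ascoli theorem.

Now take $G=G_n$. On this event, the sum of $\sup_QZ_n$ over the boxes meeting $\{|v|>R\}$ has expectation at most
\[
C\int_{|v|>R-2c}(1+|v|)^{a-s(1-r/q)}\,dv .
\]
For large $s$ this tends to zero as $R\to\infty$. Up to a constant, the sum dominates both terms of (T2). Since $\epsilon$ is arbitrary, (T2) follows. \qed

\section*{Appendix B. The proficiency testing model}

\subsection*{B.1. Tightness}
The assumptions allow differentiation under the integral over $x$, so the score is the conditional expectation of the complete data score. For $\lambda$, the latter is $\nabla_\lambda\log g_\lambda(x)$. For $(\alpha_i,\beta_i)$, after division by $\sqrt n$, it is
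\[
\sum_j(1,x_j)\,\xi_{ij},\qquad\xi_{ij}=n^{-1/2}\sum_{k=1}^{n_i}\ell_{ij}(e_{ijk}).
\]
The summands of $\xi_{ij}$ are independent and centered. By the inequalities of Rosenthal and Jensen, condition (i) of Lemma \ref{crit} holds for every $q$, with $a=0$.

For (ii), let $G_n$ be the event on which $|\bar Y_{11}-\bar Y_{12}|\ge1/A$ and, for all $i,j$,
\[
|\bar Y_{1j}|\le A,\qquad\sqrt n\,|\bar Y_{ij}-\alpha_i-\beta_i\bar Y_{1j}|\le A .
\]
For large $A$, $\liminf P_{\theta,\lambda}(G_n)\ge1-\epsilon$. Under $(\alpha',\beta')=\theta+h/\sqrt n$ and any nuisance value, the variables
\[
\sqrt n\,(\bar Y_{ij}-\alpha_i'-\beta_i'\bar Y_{1j})=\sqrt n\,(\bar e_{ij}-\beta_i'\bar e_{1j})
\]
have uniformly bounded moments of every order. On $G_n$, the largest of their absolute values is at least $\max_{i,j}|a_i+b_i\bar Y_{1j}|-A\ge c_A|h|-A$, for some $c_A>0$. Markov's inequality gives (ii).

\subsection*{B.2. Local asymptotic mixed normality}
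We argue conditionally on $x$, for fixed $h$. Let $R_n(h,y)$ be the likelihood ratio of biases $\theta+h/\sqrt n$ and true values $x+y/\sqrt n$ against $(\theta,x)$. The data form $pm$ independent location samples with continuously differentiable densities and finite Fisher information. Such samples are locally asymptotically normal \citep[Theorem 7.2 and Example 7.8]{vdV}. Thus, for each $y\in\R^m$,
\[
R_n(h,y)-\tilde R_n(h,y)=o_P(1),\qquad
\tilde R_n(h,y)=\exp\sum_{i,j}\big(\delta_{ij}\xi_{ij}-\tfrac12\omega_{ij}\delta_{ij}^2\big),
\]
where $\delta_{ij}=a_i+b_ix_j+\beta_iy_j$, and the $\xi_{ij}$ converge in law to independent $N(0,\omega_{ij})$ variables. Both $R_n(h,y)$ and its limit have mean one, so $R_n(h,y)$ is uniformly integrable.

Let $B_n$ be the event that all $|\xi_{ij}|$ and all $\sqrt n|\bar Y_{1j}-x_j|$ are at most $A$. Its probability is close to one for large $A$. On $B_n$ we have $\tilde R_n\le Ce^{-|y|^2/C}$. The expectation of $1_{B_n}R_n(h,y)$ is the probability of $B_n$ under the shifted locations. It is at most $C(1+|y|)^{-m-1}$, by Markov's inequality for the means of the reference laboratory. Dominated convergence gives $E[1_{B_n}\int|R_n-\tilde R_n|\,dy]\to0$. Since $g_\lambda$ is bounded, positive and continuous,
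\[
Z_n(h,0)=\frac{\int R_n(h,y)\,g_\lambda(x+y/\sqrt n)\,dy}{\int R_n(0,y)\,g_\lambda(x+y/\sqrt n)\,dy}
=\frac{\int\tilde R_n(h,y)\,dy}{\int\tilde R_n(0,y)\,dy}+o_P(1).
\]

Let $\delta^*_{ij}$ be the value of $\delta_{ij}$ at the minimizer in (\ref{W}). It is linear in $h$, and $\sum_i\omega_{ij}\beta_i\delta_{ij}^*=0$ for each $j$. Translating $y$ by that minimizer shows that the last quotient equals
\[
\exp\big(h^TU_n-\tfrac12h^TWh\big),\qquad h^TU_n=\sum_{i,j}\delta^*_{ij}\xi_{ij}.
\]
Given $x$, $U_n$ converges in law to $N(0,W)$. Finally, if $h^TWh=0$, the terms with $i=1$ force $y=0$, and then $a_i+b_ix_j=0$ for all $i,j$. As $x_1\ne x_2$ almost surely, $h=0$. Hence $W$ is almost surely positive definite.

\end{document}
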